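# Ranks halve the smoothness in high-dimensional peaks-over-threshold inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Before a Pareto process is fitted to gridded data, the observations at each site are often standardized by their ranks. We ask what this step does when the grid is fine. For the Brown–Resnick model with power semi-variogram $\gamma$ of smoothness $\kappa$, observed at $I$ sites and with $k$ exceedances retained, the ranked events have short-range semi-variogram $\gamma+\beta\gamma^{1/2}$, where $\beta$ is explicit and of order $(\log k)/k$. The gradient score and the spectral likelihood recover the local dependence if and only if $I=o\{(k/\log k)^{4/\kappa}\}$. On much finer grids both estimate the anisotropy correctly, but their estimates of the smoothness converge to $\kappa/2$. A substitution in either objective function restores local consistency on every grid. We also show that the $K$ highest ranks at each site cannot determine the range faster than $K^{-1/2}$, however many sites there are.

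## 1 Introduction

Pareto processes describe single extreme events selected by a risk functional (Dombry and Ribatet, 2015). They can be fitted by spectral likelihood (Coles and Tawn, 1991; Engelke et al., 2015), and de Fondeville and Davison (2016) showed that the gradient score of Hyvärinen (2005) makes fitting feasible for general risks at thousands of sites. Their asymptotic theory has a fixed number of sites and known margins. Their application to Florida rainfall has 3600 sites, 59 exceedances, and margins standardized cell by cell with the empirical distribution function.

Existing theory is reassuring about such standardization. Rank-based pseudo-likelihood is consistent in fixed dimension (Genest et al., 1995), and empirical tail copulas are asymptotically normal uniformly over a continuum of sites (Einmahl and Segers, 2021). Engelke et al. (2021) prove that rank-based extremal variograms are consistent even when the dimension grows exponentially, and Bücher et al. (2026) give uniform linearizations in high dimensions. These results bound absolute errors, however. On a fine grid, likelihoods and scores are driven by neighbouring sites, between which the variogram is itself very small, so relative errors matter.

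The goal of this paper is to determine the effect of ranking in this setting. We find the number of sites at which the usual estimators fail, identify their limit beyond it, and correct them. The critical number is polynomial in the number of exceedances, and the failure occurs even for data drawn from the fitted model.

The mechanism has relatives elsewhere. Order statistics of many Brownian paths fluctuate with Hurst index $1/4$ (Harris, 1965; Dürr et al., 1985; Swanson, 2011). The indicator variogram of a Gaussian field behaves near the origin like the square root of its variogram (Chilès and Delfiner, 1999), which underlies estimation of smoothness from level crossings (Feuerverger et al., 1994). The closest work in extremes is that of Chenavier and Robert (2025), for one max-stable field with known margins. There, crossings between spectral functions slow down composite likelihood estimators but leave them consistent. Here, crossings between replicates change the limit.

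Section 2 describes the model and the sampling schemes. Section 3 states the results, and Section 4 discusses their scope. Proofs are in the appendices.

## 2 Modelling exceedances on a fine grid

### 2.1 Brown–Resnick model

A *shape* is a pair $\psi=(\kappa,A)$, where $0<\kappa<2$ and $A$ is a positive definite $2\times2$ matrix with unit determinant. Put
$$g_\psi(v)=(v^TAv)^{\kappa/2},\qquad \psi/2=(\kappa/2,A),$$
so that $g_{\psi/2}=g_\psi^{1/2}$. The model for the semi-variogram is $\gamma_\theta=\tau^{-\kappa}g_\psi$, with $\theta=(\tau,\psi)$. The true parameter is $(\tau_0,\kappa_0,A_0)$, the true shape is $\psi_0$, and the true semi-variogram is $\gamma$.

Let $Z$ be a continuous zero-mean Gaussian process on $S=[0,1]^2$, with $Z(0)=0$ and $\operatorname{var}\{Z(s)-Z(s')\}=2\gamma(s-s')$. Put
$$V_s(\cdot)=Z(\cdot)-Z(s)-\gamma(\cdot-s).$$
The exponent measure $\nu$ is the image of $dt\otimes\mathbb P$, $t>0$, under $(t,Z)\mapsto t^{-1}e^{V_s}$. It does not depend on $s\in S$. The pointwise maximum of a Poisson process with intensity $\nu$ is the Brown–Resnick process (Kabluchko et al., 2009).

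Observations are made at the $I=n^2$ sites $s_i=hi$, where $i\in\Lambda=\{1,\dots,n\}^2$ and $h=1/n$. With $o=(1,1)$, the density of $\nu$ at these sites is (Engelke et al., 2015)
$$\lambda_\gamma(x)=\frac{|\Sigma|^{-1/2}}{(2\pi)^{(I-1)/2}\,x_o\prod_{i}x_i}\exp\left(-\tfrac12\tilde x^T\Sigma^{-1}\tilde x\right),\tag{1}$$
where, for $i,i'\ne o$,
$$\tilde x_i=\log(x_i/x_o)+\gamma(s_i-s_o),\qquad \Sigma_{ii'}=\gamma(s_i-s_o)+\gamma(s_{i'}-s_o)-\gamma(s_i-s_{i'}).$$

The risk functional $r$ on $(0,\infty)^\Lambda$ is differentiable, nondecreasing and homogeneous of order one, with $r(1,\dots,1)=1$. Thus $\min x\le r(x)\le\max x$. It may change arbitrarily with $I$. Up to normalization, this covers both functionals in the Florida analysis.

### 2.2 Sampling and rank transformation

Let $X^1,\dots,X^N$ be independent fields, of which $k$ are to be retained. We consider the two designs simulated by de Fondeville and Davison (2016). For some fixed $\eta>0$:

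- **(P)** the fields are $r$-Pareto processes with law $\nu(\cdot\mid r>1)$, and $k\le N^{1-\eta}$;
- **(M)** the fields are Brown–Resnick max-stable processes, and $k\le N^{1/2-\eta}$.

Throughout, $k\to\infty$ and $I\to\infty$, with no relation between them unless one is stated.

Let $R^j_i$ be the rank of $X^j(s_i)$ among the values at $s_i$, the largest having rank one. The empirical transformation to unit Pareto margins gives $\hat x^j_i=(N+1)/R^j_i$. The threshold $u$ is the $(k+1)$th largest of the $r(\hat x^j)$, and event $j$ is retained if $r(\hat x^j)>u$. Nothing changes if the data at each site undergo an unknown strictly increasing transformation.

## 3 Inference from ranks

### 3.1 Generalities

We study two objective functions, each a sum over the retained events. For the spectral likelihood, $r$ is the arithmetic mean and the summand is $-\log\lambda(\hat x^j)$. For the gradient score, $r$ is general and the summand is $\delta(\lambda,\hat x^j)$, where
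$$\delta(\lambda,x)=\sum_{i\in\Lambda}\left[\frac{\partial}{\partial x_i}\left(x_i^2\varphi^2\frac{\partial\log\lambda}{\partial x_i}\right)+\frac12x_i^2\varphi^2\left(\frac{\partial\log\lambda}{\partial x_i}\right)^2\right],\qquad \varphi(x)=1-e^{1-r(x)/u}.\tag{2}$$
This is the score of de Fondeville and Davison (2016) with their first weight function, written so that it vanishes at the threshold.

A retained event has weight $w_j=1$ for the likelihood and $w_j=\varphi(\hat x^j)^2$ for the score. Other events have weight zero. The total weight $W=\sum_jw_j$ is of order $k$; see Appendix A.

Let $\hat\theta$ minimize either objective, with $\lambda=\lambda_{\gamma_\theta}$, over $\tau>0$ and $\psi\in\Psi$. Here $\Psi$ is a compact set of shapes containing $\psi_0$ and $\psi_0/2$. The proofs show that a minimizer exists with probability tending to one.

We call an estimator $\hat\theta$ *locally consistent* if
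$$\gamma_{\hat\theta}(hv)/\gamma(hv)\to1\quad\text{in probability, for every }v\in\mathbb Z^2\setminus\{0\}.$$
Equivalently, $\hat\kappa$ and $\hat A$ are consistent and the fitted semi-variogram between adjacent sites has vanishing relative error.

### 3.2 The semi-variogram of ranked exceedances

The empirical semi-variogram of the retained events at lag $v$ is
$$\widehat\Gamma(v)=\frac1{2WI}\sum_jw_j\sum_{i:\ i,\,i+v\in\Lambda}\left(\log\hat x^j_{i+v}-\log\hat x^j_i\right)^2.$$

**THEOREM 1.** *Under (P) or (M), for every $v\in\mathbb Z^2\setminus\{0\}$,*
$$\frac{\widehat\Gamma(v)}{\gamma(hv)+\beta\gamma(hv)^{1/2}}\to1\quad\text{in probability},\qquad\text{where}\quad \beta=\left(\frac2\pi\right)^{1/2}\frac{\log k}{W}.$$

The second term has a simple interpretation. Between nearby sites, the event of rank $t$ changes order with about $t(8\gamma/\pi)^{1/2}$ others on average. Each exchange moves its log rank by about $1/t$. Half the sum of the squared jumps is $(2\gamma/\pi)^{1/2}/t$, and summing over $t$ produces $\log k$. The distortion thus comes from the most extreme events, which every risk functional retains.

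### 3.3 Critical number of sites

**THEOREM 2.** *Let $I_c=(k/\log k)^{4/\kappa_0}$. Under (P) or (M), for both the spectral likelihood and the gradient score:*

*(a) $\hat\theta$ is locally consistent if and only if $I/I_c\to0$;*

*(b) if $I/I_c\to\infty$, then, in probability,*
$$\hat\kappa\to\frac{\kappa_0}2,\qquad \hat A\to A_0,\qquad \frac{\gamma_{\hat\theta}(hv)}{\beta\gamma(hv)^{1/2}}\to1\quad(v\ne0).$$

Since $\beta\gamma^{1/2}$ is again a power semi-variogram, the fit in (b) agrees with $\widehat\Gamma$ at every fixed lag. Comparing the two will therefore not reveal the error. Ranking is its only cause: applied to the unranked data, both estimators are locally consistent on every grid; see Appendix D.

### 3.4 A corrected estimator

The function $\gamma_\theta+\beta\gamma_\theta^{1/2}$ is a valid semi-variogram, and $\beta$ is known from the data. Let $\tilde\theta$ minimize either objective after the substitution
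$$\gamma_\theta\ \longmapsto\ \gamma_\theta+\beta\gamma_\theta^{1/2}\tag{3}$$
in (1). This adds no parameter and needs the same matrix operations as before.

**THEOREM 3.** *Under (P) or (M), for both objective functions, $\tilde\theta$ is locally consistent whatever the relative sizes of $I$ and $k$. In particular, $\tilde\kappa\to\kappa_0$ and $\tilde A\to A_0$ in probability.*

### 3.5 Information about the range

With known margins and shape, $k$ events that are extreme at one site supply $k(I-1)$ Gaussian increments, from which $\tau$ can be estimated at rate $(kI)^{-1/2}$. No correction can recover this gain from ranks.

**PROPOSITION.** *Fix the shape $\psi_0$, and let $K\to\infty$ satisfy the condition imposed on $k$ in (P) or (M). Let $P_\tau$ be the law of the array $\{\min(R^j_i,K+1)\}$. There is a constant $C$, not depending on the grid, such that for any sequence $\tau\to\tau_0$,*
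$$\|P_\tau-P_{\tau_0}\|_{\rm TV}\le CK^{1/2}|\tau-\tau_0|+o(1).$$

Hence no estimator based on the $K$ highest ranks at each site has error $o_P(K^{-1/2})$ uniformly near $\tau_0$. This is the rate usually obtained from a fixed set of sites. For any $\epsilon>0$, the estimators above use only ranks below $k^{1+\epsilon}$, with probability tending to one.

## 4 Discussion

Ranking imposes a resolution limit on the usual peaks-over-threshold estimators. One may stay below it by thinning the grid; because $\kappa_0<2$, taking $I=O\{(k/\log k)^2\}$ always suffices. Alternatively, one may keep every site and use (3).

For accumulated rainfall in Florida, de Fondeville and Davison (2016) report $\hat\kappa=0.814$ and $\hat\tau=25.63$ km, giving $\gamma\approx0.125$ between cells 2 km apart. With $W=k=59$, the relative inflation $\beta\gamma^{-1/2}$ is about $0.16$, and the score weights increase it. This suggests appreciable distortion, but not halving. It is only an order of magnitude, since Theorem 1 neglects terms of relative size $1/\log k$.

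We have not obtained rates for $\tilde\theta$, and local consistency alone does not imply consistency of $\tilde\tau$. Censored likelihood and sitewise parametric estimation of the margins are not covered, and both deserve a similar analysis.

## References

Bücher, A., Choi, Y., Effertz, K. and Volgushev, S. (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

Chenavier, N. and Robert, C. Y. (2025). Asymptotic properties of maximum composite likelihood estimators for max-stable Brown–Resnick random fields over a fixed-domain. arXiv:2503.05880.

Chilès, J.-P. and Delfiner, P. (1999). *Geostatistics: Modeling Spatial Uncertainty*. Wiley, New York.

Coles, S. G. and Tawn, J. A. (1991). Modelling extreme multivariate events. *Journal of the Royal Statistical Society, Series B*, 53:377–392.

de Fondeville, R. and Davison, A. C. (2016). High-dimensional peaks-over-threshold inference. arXiv:1605.08558.

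Dombry, C. and Ribatet, M. (2015). Functional regular variations, Pareto processes and peaks over threshold. *Statistics and Its Interface*, 8:9–17.

Dürr, D., Goldstein, S. and Lebowitz, J. L. (1985). Asymptotics of particle trajectories in infinite one-dimensional systems with collisions. *Communications on Pure and Applied Mathematics*, 38:573–597.

Einmahl, J. H. J. and Segers, J. (2021). Empirical tail copulas for functional data. *Annals of Statistics*, 49:2672–2696.

Engelke, S., Lalancette, M. and Volgushev, S. (2021). Learning extremal graphical structures in high dimensions. arXiv:2111.00840.

Engelke, S., Malinowski, A., Kabluchko, Z. and Schlather, M. (2015). Estimation of Hüsler–Reiss distributions and Brown–Resnick processes. *Journal of the Royal Statistical Society, Series B*, 77:239–265.

Feuerverger, A., Hall, P. and Wood, A. T. A. (1994). Estimation of fractal index and fractal dimension of a Gaussian process by counting the number of level crossings. *Journal of Time Series Analysis*, 15:587–606.

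Genest, C., Ghoudi, K. and Rivest, L.-P. (1995). A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. *Biometrika*, 82:543–552.

Harris, T. E. (1965). Diffusion with "collisions" between particles. *Journal of Applied Probability*, 2:323–338.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6:695–709.

Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. *Annals of Probability*, 37:2042–2065.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press, Cambridge.

Swanson, J. (2011). Fluctuations of the empirical quantiles of independent Brownian motions. *Stochastic Processes and their Applications*, 121:479–514.

## Appendix A. Poisson representation

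Below, $C$ denotes constants not depending on $k$ or $I$, and "with high probability" means with probability tending to one. By Gaussian concentration, $\operatorname{osc}V_s=\max V_s-\min V_s$ has Gaussian tails, uniformly in $s$.

Let $\{1/T_j\}$ be a Poisson process with intensity $\nu$. For any chosen $s$, the intensity of $\{T_j\}$ is represented by $T=te^{-V_s}$ under $dt\otimes\mathbb P$. Write $T^-=\min_ST$ and $T^+=\max_ST$. Define the ranks $R^j_i=\#\{l:T_l(s_i)\le T_j(s_i)\}$, and define the threshold and weights as before, with $1/R^j$ in place of $\hat x^j$.

**LEMMA 1.** *(a) There is $M>1$, and for each $\epsilon>0$ there is $\delta\in(0,1)$, such that with high probability $w_j=0$ whenever $T_j^->Mk$, and $w_j\ge1-\epsilon$ whenever $T_j^+\le\delta k$. Moreover, $k/C\le W\le k$ with high probability.*

*(b) Under (P) or (M), the sample can be coupled to $\{T_j\}$ so that with high probability the retained events have the same ranks and weights in both.*

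*Proof.* The sets $\{T_j^+\}$ and $\{T_j^-\}$ are homogeneous Poisson processes, with rates $\mathbb Ee^{\min V_0}$ and $\mathbb Ee^{\max V_0}$. There is therefore a constant $b>1$ such that, almost surely, for all large $t$ and all $s$,
$$t/b\le\#\{j:T_j^+\le t\}\le\#\{j:T_j(s)\le t\}\le\#\{j:T_j^-\le t\}\le bt.\tag{4}$$
Thus $T_j^+\le t$ implies $r(1/R^j)\ge1/(bt)$, and $T_j^->t$ implies $r(1/R^j)<b/t$. Taking $t=2bk$ and $t=k/b$ gives
$$1/(2b^2k)\le u\le b^2/k.$$
We may therefore take $M=2b^3$. Also $T_j^+\le\delta k$ implies $r(1/R^j)/u\ge1/(b^3\delta)$, and at least $\delta k/b$ points satisfy this condition. This proves (a).

For $\zeta>0$, the expected number of points with $T^-\le t$ and $T^+>t^{1+\zeta}$ is at most
$$t\,\mathbb E\left[e^{\max V_0}1\{\operatorname{osc}V_0>\zeta\log t\}\right]\to0,\qquad t\to\infty.\tag{5}$$
Put $k'=(Mk)^{1+\zeta}$, with $\zeta$ small.

For (M), give the points independent uniform labels in $\{1,\dots,N\}$, and take $N$ times the maximum of the $1/T_j$ with each label. This yields the required sample. As $k'^2/N\to0$, the points with $T^-\le k'$ have distinct labels with high probability.

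For (P), take the $N$ points $1/T_j$ of largest risk, divide them by the next largest risk, and order them at random. By homogeneity of $\nu$, this yields the required sample. By (4) and (5), with high probability it includes all points with $T^-\le k'$, because $bk'^{1+\zeta}\le N$.

In both cases, with high probability, the largest sample values at each $s$ come from the points with $T_j(s)\le k'$, in the same order. By (5), the points with $T^-\le Mk$ have $T^+\le k'$. Their ranks are therefore unchanged, and are at most $bk'$. All other sample members have ranks above $Mk/b$ everywhere, so their risks are below the threshold. ∎

We work with $\{T_j\}$ from now on. We use the Mecke formula (Last and Penrose, 2017, Chapter 4): the expectation of a sum over distinct points is the integral, against the intensity, of the expected summand with those points added to the process. In particular,
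$$\operatorname{var}\sum_{j\ne l}F(T_j,T_l)=\int(F_1+F_2)^2+\frac12\iint\{F(T,T')+F(T',T)\}^2,\tag{6}$$
where $F_1$ and $F_2$ are obtained by integrating out the second and first arguments of $F$.

## Appendix B. Proof of Theorem 1

Fix $v$, and put $\sigma^2=2\gamma(hv)\to0$ and $a=k\sigma^2+\sigma\log k$. For sites $s=s_i$ and $s'=s_{i+v}$, let
$$L_{ij}=\log(R^j_{i+v}/R^j_i),\qquad \Delta_{ij}=\log\{T_j(s')/T_j(s)\}.$$
Let $Q_{ij}$ be the number of points whose order relative to $T_j$ differs at $s$ and $s'$, and put
$$H_{ij}=1\{T_j(s)\ge1\}\,Q_{ij}/T_j(s)^2.$$
Since $W$ is of order $k$, it suffices to show that
$$I^{-1}\sum_{i,j}w_jL_{ij}^2=W\sigma^2+2\pi^{-1/2}\sigma\log k+o_P(a).\tag{7}$$

### B.1 Decomposition of a squared increment

We first prove that, uniformly in $i$,
$$\mathbb E\sum_j1\{T_j^-\le Mk\}\left|L_{ij}^2-\Delta_{ij}^2-H_{ij}\right|\le C(\sigma+k^{1/2}\sigma^{3/2}+k\sigma^3)=o(a).\tag{8}$$
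The last equality uses $k^{1/2}\sigma^{3/2}\le a(\log k)^{-1/2}$.

Add a point $T=te^{-V_s}$, condition on it, and drop the subscripts. Unconditionally, $\Delta\sim\mathcal N(\sigma^2/2,\sigma^2)$; let $\Delta'$ be an independent copy. Write $\Xi$ for any factor of the form $C(1+|\Delta|/\sigma)^Ce^{C|\Delta|}$. Such factors have bounded moments of every order.

Let $N_0$, $N_-$ and $N_+$ count the points below $T$ at both sites, only at $s$, and only at $s'$. These are independent Poisson variables with means $\mu_0$, $\mu_-$ and $\mu_+$. The two ranks of $T$ are $1+N_0+N_-$ and $1+N_0+N_+$. The representation at $s$ gives
$$\mu:=\mu_++\mu_-=t\sigma\xi,\qquad d:=\mu_+-\mu_-=t(e^\Delta-1),\qquad \mu_0=t\,\mathbb E\{\min(1,e^{\Delta-\Delta'})\mid\Delta\},$$
where $\xi=\sigma^{-1}\mathbb E(|e^{\Delta-\Delta'}-1|\mid\Delta)$. Thus
$$\xi\le\Xi,\qquad \mathbb E\xi\to2\pi^{-1/2},\qquad \mu_0\ge t/\Xi,\qquad 0\le t-\mu_0\le\mu.$$
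We have $Q=N_++N_-$; put $D=N_+-N_-$.

For $t<1$, the bound $|L|\le Q$ shows that the conditional mean of $L^2+\Delta^2$ is at most $\Xi\sigma$.

For $t\ge1$, the mean value theorem gives $L=D/\bar R$ with $1+N_0\le\bar R\le1+N_0+Q$. Hence
$$\left|L^2-\frac{D^2}{t^2}\right|\le Q^2\left(|1+N_0-t|+Q\right)\left\{\frac1{t(1+N_0)^2}+\frac1{t^2(1+N_0)}\right\}.$$
Now $N_0$ is independent of $Q$, and $\mathbb E(1+N_0)^{-p}\le p!\,\mu_0^{-p}$ for positive integers $p$. By the Cauchy–Schwarz inequality, the conditional mean of the right-hand side is at most
$$\Xi t^{-3}(\mu+\mu^2)(t^{1/2}+\mu)\le\Xi(\sigma t^{-3/2}+\sigma^2t^{-1/2}+\sigma^3).$$

Next, $D^2-Q$ is a sum of products of signs over ordered pairs of distinct points. Its mean is $d^2$, its variance is $4d^2\mu+2\mu^2$ by (6), and its modulus is at most $Q(Q-1)$. As $|d|\le\mu$, conditionally,
$$\mathbb E|D^2-Q-d^2|\le\min\{2\mu^2,(4\mu^3+2\mu^2)^{1/2}\}\le3\mu^{3/2}.$$
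Finally, $|d^2/t^2-\Delta^2|\le\Xi\sigma^3$.

Together these bound the conditional mean of $|L^2-\Delta^2-Q/t^2|$ by
$$\Xi(\sigma t^{-3/2}+\sigma^{3/2}t^{-1/2}+\sigma^3).$$
Integrating over $t\le Mke^{\max V_s}$ and averaging over $V_s$ proves (8). Integrating $\Delta^2$ and $\mu/t^2$ in the same way also gives
$$\sup_i\ \mathbb E\sum_j1\{T_j^-\le Mk\}L_{ij}^2\le Ca.\tag{9}$$

### B.2 The Gaussian term

The increments $Z(s_{i+v})-Z(s_i)$ have variance $\sigma^2$ and correlations $O(|i-i'|^{\kappa_0-2})$. The corresponding increments of $\gamma$ are $O(h^{\min(\kappa_0,1)})=o(\sigma)$. Hence
$$Y=I^{-1}\sigma^{-2}\sum_i\{V_0(s_{i+v})-V_0(s_i)\}^2\to1\quad\text{in }L^2.$$
It follows that
$$\mathbb E\sum_j1\{T_j^-\le Mk\}\Big|I^{-1}\sum_i\Delta_{ij}^2-\sigma^2\Big|=Mk\sigma^2\,\mathbb E\left(e^{\max V_0}|Y-1|\right)=o(a).$$
By Lemma 1,
$$I^{-1}\sum_{i,j}w_j\Delta_{ij}^2=W\sigma^2+o_P(a).\tag{10}$$

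### B.3 The crossing term

By Lemma 1, with high probability,
$$\big|w_j-1\{T_j(s_i)\le k\}\big|\le\epsilon1\{T_j(s_i)\le k\}+1\{T_j^+>\delta k,\ T_j^-\le Mk\}.$$
Multiply the right-hand side by $H_{ij}$ and sum over $j$. The conditional mean of $H$ is $\sigma\xi/t$ for $t\ge1$, so the expectation is at most
$$C\epsilon\sigma\log k+\sigma\,\mathbb E[\xi\{\log(M/\delta)+\operatorname{osc}V_s\}].$$
As $\epsilon$ is arbitrary, $I^{-1}\sum_{i,j}w_jH_{ij}$ differs by $o_P(\sigma\log k)$ from
$$\mathcal H=I^{-1}\sum_{i,j}1\{T_j(s_i)\le k\}H_{ij},\qquad\text{for which}\quad \mathbb E\mathcal H\sim2\pi^{-1/2}\sigma\log k.$$

It remains to prove that $\mathcal H$ concentrates. It is a sum over pairs of points. Let $\mathcal H_B=\sum_{j\ne l}F(T_j,T_l)$ be the part from pairs in which both points satisfy $T^+/T^-\le B$. With $V'_s$ an independent copy of $V_s$,
$$\frac{\mathbb E(\mathcal H-\mathcal H_B)}{\sigma\log k}\le\sup_i\mathbb E\left[\sigma^{-1}|e^{\Delta-\Delta'}-1|\,1\{\max(\operatorname{osc}V_s,\operatorname{osc}V_s')>\log B\}\right].$$
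This tends to zero as $B\to\infty$, uniformly in $k$ and $I$. It therefore suffices to prove that $\operatorname{var}\mathcal H_B\le C_B\sigma^2$.

Where $F(T,T')\ne0$ the two paths cross, so $B^{-2}\le T'(0)/T(0)\le B^2$. Also $T(0)\ge1/B$ there. The set $\{T:T(0)\le t\}$ has intensity $t$, so (6) and the Cauchy–Schwarz inequality give
$$\operatorname{var}\mathcal H_B\le C_B\iint T(0)F(T,T')^2.$$
Write $T=te^{-V_0}$ and $T'=te^{x}e^{-V_0'}$, and put $G=V_0'-V_0=Z'-Z$. The two points change order between $s_i$ and $s_{i+v}$ exactly when $x$ lies in the interval $J_i$ with endpoints $G(s_i)$ and $G(s_{i+v})$. Thus
$$F\le B^2t^{-2}I^{-1}\sum_i1\{x\in J_i\}.$$
The radial measure is $te^x\,dt\,dx$, and $e^x\le B^2$ where $F\ne0$. Hence
$$\operatorname{var}\mathcal H_B\le C_B\int_{1/B}^\infty t^{-2}\,dt\ \times\ I^{-2}\sum_{i,i'}\mathbb E|J_i\cap J_{i'}|.\tag{11}$$

Let $U$ and $U'$ be the signed lengths of $J_i$ and $J_{i'}$, each of variance $2\sigma^2$. Let $E=G(s_i)-G(s_{i'})$, whose standard deviation $\varsigma$ is of order $\sigma|i-i'|^{\kappa_0/2}$. Then
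$$|J_i\cap J_{i'}|\le|U|\,1\{|E|\le|U|+|U'|\}.$$
If $\varsigma\ge6\sigma$, the regression coefficients of $U$ and $U'$ on $E$ have modulus below $1/4$. Let $U_0$ be the sum of the moduli of the two residuals, which is independent of $E$. On the displayed event, $|E|\le2U_0$ and $|U|\le2U_0$, so the expectation is at most $C\sigma^2/\varsigma$. If $\varsigma<6\sigma$, it is at most $C\sigma$. In both cases,
$$\mathbb E|J_i\cap J_{i'}|\le C\sigma(1+|i-i'|)^{-\kappa_0/2}.$$
The average in (11) is thus at most $C\sigma n^{-\kappa_0/2}\le C\sigma^2$, as required.

Combining this with (8) and (10) proves (7). ∎

## Appendix C. Precision matrices on large grids

We need approximations of Szegő type that hold for non-Gaussian data and singular spectra. In this appendix distances are in grid units, and $\int$ denotes the mean over $\omega\in[-\pi,\pi]^2$.

Let $\mathcal G$ be the set of probability mixtures of the $g_\psi$ over the compact set $\Psi\cup\Psi/2$. Convergence in $\mathcal G$ means weak convergence of mixing measures, so every sequence has a convergent subsequence.

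For $v\in\mathbb Z^2$ we have $g(v)=\int(1-\cos v^T\omega)f_g$, where $f_g$ is the corresponding mixture of
$$f_\psi(\omega)=c_\kappa\sum_{l\in\mathbb Z^2}\{(\omega+2\pi l)^TA^{-1}(\omega+2\pi l)\}^{-1-\kappa/2},$$
with $c_\kappa$ positive and continuous in $\kappa$. Let $\ell=4-2\cos\omega_1-2\cos\omega_2$ be the symbol of the discrete Laplacian. The formula shows that:

- $1/f_g\le C\ell$, uniformly on $\mathcal G$;
- $\ell^2f_g$ is continuous and vanishes only at zero;
- $g_n\to g$ implies $\ell^2f_{g_n}\to\ell^2f_g$ uniformly.

Let $\Gamma_g=\{g(i-i')\}$ and $g^o=\{g(i-o)\}_{i\in\Lambda}$, and let $\Sigma_g$ be the matrix in (1) formed from $g$. Define the symmetric matrix $\Theta_g$ by
$$y^T\Theta_gy=\tilde y^T\Sigma_g^{-1}\tilde y,\qquad \tilde y=(y_i-y_o)_{i\ne o}.$$
Call $a\in\mathbb R^\Lambda$ a contrast if its entries sum to zero. Then
$$-\Theta_g\Gamma_ga=a,\qquad -a^T\Gamma_ga=\int|\hat a|^2f_g,\qquad y^T\Theta_gy=\max_{a}\frac{(a^Ty)^2}{-a^T\Gamma_ga},\tag{12}$$
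the maximum being over nonzero contrasts. Let $\mathcal E(y)$ be the sum of squared differences of $y$ over the nearest-neighbour edges of $\Lambda$.

**LEMMA 2.** *Uniformly in $g\in\mathcal G$,*
$$y^T\Theta_gy+\|\Theta_gy\|^2\le C\mathcal E(y),\qquad (g^o)^T\Theta_gg^o+\|\Theta_gg^o\|^2=o(I).$$

*Proof.* Subtract the mean from $y$ and extend it by reflection to a square of side $3n$. Multiply by a cutoff that equals one on $\Lambda$, vanishes outside the larger square, and has increments $O(1/n)$. By the discrete Poincaré inequality, the resulting function $z$ satisfies $\int\ell|\hat z|^2\le C\mathcal E(y)$. For any contrast,
$$(a^Ty)^2\le\int|\hat a|^2f_g\int|\hat z|^2/f_g.$$
By (12), $y^T\Theta_gy\le C\mathcal E(y)$. Hence $\|\Theta_g\|\le C$, and so $\|\Theta_gy\|^2\le Cy^T\Theta_gy$.

For the second bound, let $\chi$ be smooth, compactly supported and equal to one on a neighbourhood of $S$. By homogeneity of $g_\psi$, decomposition into dyadic annuli shows that the Fourier transform of $\chi g_\psi$ is $O\{(1+|\omega|)^{-2-\kappa}\}$, uniformly in $\psi$. Its square is therefore integrable against $|\omega|^{2+\kappa}$ on $\mathbb R^2$.

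The spectral density of $g_\psi$ on $\mathbb R^2$ is of order $|\omega|^{-2-\kappa}$. Fourier inversion and the Cauchy–Schwarz inequality thus give, for contrasts,
$$\Big\{\sum_ia_ig_\psi(s_i-s_o)\Big\}^2\le-C\sum_{i,i'}a_ia_{i'}g_\psi(s_i-s_{i'}).$$
In grid units this reads $(a^Tg_\psi^o)^2\le Cn^\kappa(-a^T\Gamma_{g_\psi}a)$. Jensen's inequality extends it to mixtures, with the largest exponent $\bar\kappa<2$ in $\Psi$. Now use (12) and $n^{\bar\kappa}=o(I)$. ∎

In the next lemma, $y$ takes values in a real Hilbert space, which may depend on $n$, and matrices act coordinatewise.

**LEMMA 3.** *Suppose that every boundary layer of $\Lambda$ of fixed width contributes $o(I)$ to $\mathcal E(y)$. Suppose also that, for an even $f\ge0$ with $\int\ell f<\infty$,*
$$\frac1{2I}\sum_{i:\ i,\,i+v\in\Lambda}\|y_{i+v}-y_i\|^2\to\int(1-\cos v^T\omega)f,\qquad v\in\mathbb Z^2.$$
*If $g_n\to g$, then*
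$$I^{-1}\langle y,\Theta_{g_n}y\rangle\to\int f/f_g,\qquad I^{-1}\|\Theta_{g_n}y\|^2\to\int f/f_g^2.\tag{13}$$
*Moreover, for fixed $g'\in\mathcal G$,*
$$I^{-1}\operatorname{tr}\Theta_{g_n}\to\int1/f_g,\qquad I^{-1}\log\frac{|\Sigma_{g_n}|}{|\Sigma_{g'}|}\to\int\log\frac{f_g}{f_{g'}}.\tag{14}$$

*Proof.* Identify trigonometric polynomials having real coefficients with convolution filters. If $P$ and $P'$ vanish at zero, then
$$\langle(Py)_i,(P'y)_i\rangle=-\frac12\sum_{v,v'}P_vP'_{v'}\|y_{i-v}-y_{i-v'}\|^2.$$
Summing outside any sufficiently wide fixed boundary layer therefore gives
$$I^{-1}\sum_i\langle(Py)_i,(P'y)_i\rangle\to\int P\overline{P'}f.\tag{15}$$

Fix $\epsilon>0$. For a large integer $p$, the polynomial $G=\{1-(1-\ell/8)^p\}^2/\ell$ satisfies
$$G(0)=0,\qquad \int(1-\ell G)^2\ell f\le\epsilon^2.$$
Since $\ell^2f_g$ is continuous and positive away from zero, there is a real even trigonometric polynomial $P$ with $\|\ell^2f_gP-G\|_\infty\le\epsilon$.

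Let $z=\ell y$ at sites farther than $\deg P+3$ from the complement of $\Lambda$, and let $z=0$ elsewhere. Then $a=\ell^2Pz$ is a contrast supported in $\Lambda$. The vector $-\Gamma_{g_n}a$ is the restriction to $\Lambda$ of the function with Fourier transform $\ell^2f_{g_n}P\hat z$. For large $n$, it differs from $Gz$ in norm by at most $2\epsilon\|z\|\le C\epsilon I^{1/2}$.

Outside a fixed boundary layer, $y-Gz=(1-\ell G)y$. That layer contributes $o(I)$ to $\mathcal E(y-Gz)$. By (15),
$$\limsup I^{-1}\mathcal E(y+\Gamma_{g_n}a)\le C\epsilon^2.$$
By (12), $\Theta_{g_n}y-a=\Theta_{g_n}(y+\Gamma_{g_n}a)$. Lemma 2 then gives, for large $n$,
$$\|\Theta_{g_n}y-a\|\le C\epsilon I^{1/2},\qquad |\langle y,\Theta_{g_n}y\rangle-\langle y,a\rangle|\le C\epsilon I.$$
Again by (15), $I^{-1}\langle y,a\rangle\to\int\ell^3Pf$ and $I^{-1}\|a\|^2\to\int(\ell^3P)^2f$. These limits are within $C\epsilon$ of those in (13), because
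$$|\ell^3P-1/f_g|\le C\ell(\epsilon+|1-\ell G|).$$
This proves (13).

For the trace, take the $y_i$ to be orthonormal, so that $f=1$. For the determinant, put $g_{n,t}=tg_n+(1-t)g'$. Then
$$\frac d{dt}\log|\Sigma_{g_{n,t}}|=\operatorname{tr}(\Sigma_{g_{n,t}}^{-1}\Sigma_{g_n})-\operatorname{tr}(\Sigma_{g_{n,t}}^{-1}\Sigma_{g'}).$$
Each trace equals $\langle y,\Theta_{g_{n,t}}y\rangle$, where $y$ is a Gaussian field with semi-variogram $g_n$ or $g'$, viewed as an $L^2$-valued function. Both traces are at most $CI$ by Lemma 2. Apply (13) and integrate over $0\le t\le1$. ∎

## Appendix D. Proofs of Theorems 2 and 3

### D.1 Limits of the objective functions

Put $c_0=(h/\tau_0)^{\kappa_0}$, $\rho=\beta c_0^{-1/2}$ and $m_*=c_0(1+\rho)$. Then
$$\gamma(hv)+\beta\gamma(hv)^{1/2}=m_*g_*(v),\qquad g_*=\frac{g_{\psi_0}+\rho g_{\psi_0/2}}{1+\rho}\in\mathcal G.$$
By Lemma 1, $m_*\to0$ in probability, and $\rho$ is of order $(I/I_c)^{\kappa_0/4}$ with high probability. Define the vector-valued function
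$$y_i=\left[\{w_j/(Wm_*)\}^{1/2}\log\hat x^j_i\right]_j,\qquad i\in\Lambda.$$
Theorem 1 gives its empirical semi-variogram. By (9), any fixed boundary layer contributes $O_P(n)=o_P(I)$ to $\mathcal E(y)$.

Every subsequence has a further subsequence along which these countably many convergences hold almost surely and $W\ge k/C$ eventually. We fix such an outcome and argue deterministically. After further extraction, $\rho\to\rho_\infty\in[0,\infty]$ and $g_*\to g_\infty$. Lemma 3 then applies to $y$, with $f=f_{g_\infty}$.

In grid units, every candidate semi-variogram, corrected or not, has the form $mg$ with $m>0$ and $g\in\mathcal G$. Write $m=bm_*$, and put $z_j=\log\hat x^j$.

By (1), up to terms free of $(b,g)$, the negative log-likelihood multiplied by $2/(WI)$ is
$$\frac{I-1}{I}\log b+\frac1I\log|\Sigma_g|+\frac{\langle y,\Theta_gy\rangle}{bI}+\frac2{WI}\sum_jw_jz_j^T\Theta_gg^o+\frac{bm_*}{I}(g^o)^T\Theta_gg^o.$$
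By Lemma 2 and the Cauchy–Schwarz inequality, the fourth term is $o(1)$, uniformly in $g$. The fifth is nonnegative and equals $b\,o(1)$.

For the score, put $z=\log x$ and
$$q=m^{-1}\Theta_gz+p,\qquad p=e_o+\Theta_gg^o,$$
where $e_o$ is the coordinate vector at $o$. Differentiating (1) gives
$$x_i\frac{\partial\log\lambda}{\partial x_i}=-1-q_i,\qquad x_i^2\frac{\partial^2\log\lambda}{\partial x_i^2}=1+q_i-\frac{(\Theta_g)_{ii}}m.$$
Up to terms free of $(b,g)$, expression (2) is therefore
$$\tfrac12\|\varphi q-2\nabla_z\varphi\|^2-\varphi^2m^{-1}\operatorname{tr}\Theta_g.$$
By monotonicity of $r$ and Euler's identity, $\|\nabla_z\varphi\|_1=te^{1-t}\le1$, where $t=r(x)/u$. Lemma 2 gives $\|p\|^2=o(I)$. At most $k\le CW$ events are retained, so the total score multiplied by $m_*/(WI)$ is
$$\frac1{2I}\|b^{-1}\Theta_gy+e\|^2-\frac{\operatorname{tr}\Theta_g}{bI},$$
where $\|e\|^2=o(I)$ uniformly in $(b,g)$.

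Now let $g_n\to g$ and $b_n\to b\in(0,\infty)$. By Lemma 3, after subtracting terms free of the parameters, the two normalized objectives converge to
$$\int\left\{\log(bf_g)+\frac f{bf_g}\right\},\qquad \int\left\{\frac f{2(bf_g)^2}-\frac1{bf_g}\right\}.\tag{16}$$
If $b_n\to0$, both objectives tend to $+\infty$. If $b_n\to\infty$, the first tends to $+\infty$ and the second to zero, whereas the second integral in (16) is negative for large finite $b$.

For both the corrected and uncorrected estimators, $b$ ranges over all of $(0,\infty)$. It follows that near-minimizers keep $b$ in a compact subset of $(0,\infty)$, and by continuity the minimum is attained for large $n$.

Each integrand in (16) is uniquely minimized, pointwise, at $bf_g=f$. We conclude that:

> $(\ast)$ If some admissible sequence has $(b_n,g_n)\to(1,g_\infty)$, then every limit point $(b,g)$ of the minimizers satisfies $bg=g_\infty$ on $\mathbb Z^2$.

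### D.2 Proof of Theorem 2

An identity $bg_\psi=g_{\psi'}$ on $\mathbb Z^2$ forces $\psi=\psi'$ and $b=1$, by homogeneity and the determinant constraint. If $I/I_c\to0$, then $g_\infty=g_{\psi_0}$. If $I/I_c\to\infty$, then $g_\infty=g_{\psi_0/2}$. Both are admissible, so $(\ast)$ proves sufficiency in (a) and all of (b).

For necessity, suppose that $\hat\theta$ is locally consistent while $I/I_c$ is bounded away from zero along a subsequence. We may arrange that the consistency holds almost surely. Then $\rho_\infty>0$, $\hat\psi\to\psi_0$ and $\hat b\to1/(1+\rho_\infty)$.

The limit of $\hat b$ must also minimize (16) over $b$ at $g=g_{\psi_0}$. For the two objectives, these minimizers are
$$\int\frac f{f_{\psi_0}}\qquad\text{and}\qquad \int\frac f{f_{\psi_0}^2}\Big/\int\frac1{f_{\psi_0}}.$$
Each is an average of $f/f_{\psi_0}$, and this ratio strictly exceeds $1/(1+\rho_\infty)$ for $\omega\ne0$. This is a contradiction. ∎

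For unranked data, Lemma 1 holds with the same proof, and its coupling identifies the retained fields with a common multiple of the corresponding $1/T_j$. The squared increments are then $\Delta_{ij}^2$, so (10) replaces (7). The argument above applies with $\beta=0$, which gives the assertion following Theorem 2.

### D.3 Proof of Theorem 3

After substitution (3), the true parameter corresponds to $(b,g)=(1,g_*)$. Thus $(\ast)$ applies for every value of $\rho_\infty$, and gives
$$\frac{\gamma_{\tilde\theta}(hv)+\beta\gamma_{\tilde\theta}(hv)^{1/2}}{\gamma(hv)+\beta\gamma(hv)^{1/2}}\to1,\qquad v\ne0.$$
The left-hand side is a weighted average of $x$ and $x^{1/2}$, where $x=\gamma_{\tilde\theta}(hv)/\gamma(hv)$. Hence $x\to1$. ∎

## Appendix E. Proof of the Proposition

The estimates in Lemma 1(b) are uniform for $\tau$ near $\tau_0$. Applied with $K$ in place of $k$, they show that the $K$ highest ranks at every site agree with those of the Poisson process with high probability. By exchangeability, the sample labels carry no information.

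Put $\alpha=(\tau_0/\tau)^{\kappa_0/2}$. Under $\tau$, the points are
$$T_j(s)=t_j\exp\{-\alpha Z_j(s)+\alpha^2\gamma(s)\},$$
where $\{t_j\}$ is a unit-rate Poisson process and the $Z_j$ are independent copies of $Z$. At site $s$, apply the increasing map $x\mapsto\{xe^{-\alpha^2\gamma(s)}/K\}^{1/\alpha}$. This preserves the ranks and turns the points into $t_j'e^{-Z_j(s)}$, where $\{(t'_j,Z_j)\}$ has intensity
$$K\alpha t^{\alpha-1}\,dt\otimes\mathbb P.$$
The parameter now appears only in the law of the scalars $t'_j$.

Choose $B$ so that $B^\alpha\,\mathbb Ee^{\alpha\min Z}\ge2$ for $\alpha$ near one. With high probability, more than $K$ transformed points lie below $B$ throughout $S$. On that event, the $K$ highest ranks at all sites are determined by the points with $t'\le Be^{\max Z}$, through a map that does not involve $\alpha$.

Two finite Poisson processes with intensity densities $p$ and $p'$ have Hellinger affinity $\exp\{-\frac12\int(p^{1/2}-p'^{1/2})^2\}$. Their squared total variation distance is therefore at most $\int(p^{1/2}-p'^{1/2})^2$. For the restricted processes under $\tau$ and $\tau_0$, this integral is
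$$K\,\mathbb E\int_0^{Be^{\max Z}}\left(\alpha^{1/2}t^{(\alpha-1)/2}-1\right)^2dt\le CK(\alpha-1)^2,$$
by the mean value theorem in $\alpha$. Since $|\alpha-1|\le C|\tau-\tau_0|$, the result follows. ∎
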